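# Saddlepoint approximation and sign recovery probabilities for penalized M-estimators, with applications to linear SVM and logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rocha, Wang and Yu showed that a penalized M-estimator with a fixed number of parameters converges in law to the minimizer of a penalized quadratic with a Gaussian linear term. We replace this limit by an explicit saddlepoint law whose *relative* error is $O(1/n)$. Outside one event of exponentially small probability, the bound holds for all Borel sets in a neighborhood of fixed size. It is uniform over convex penalties and allows regularization parameters of order $n$. Neither the loss nor the penalty has to be differentiable. For the $\ell_1$ penalty, we obtain the probability of selecting wrong signs up to a factor $1+O(1/n)$, even when that probability is exponentially small. We verify our conditions for logistic regression and the linear SVM. For the SVM, the approximation involves a series over infinitely many complex saddlepoints.

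## 1 Introduction

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $Z=(Y,X)$, with $X\in\mathbb R^p$, and write $\tilde X=(1,X)$. A penalized M-estimator $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ for a linear model minimizes
$$F_n(t)=\sum_{i=1}^nL(Y_i,\tilde X_i^Tt)+\lambda_nT(b),\qquad t=(a,b)\in\mathbb R\times\mathbb R^p. \tag{1}$$
Its target is the minimizer $\theta=(\alpha,\beta)$ of the risk $R(t)=\mathbb EL(Y,\tilde X^Tt)$.

Extending Knight and Fu (2000), Rocha, Wang and Yu (2009, Theorem 4) showed that if $\lambda_n/\sqrt n\to\lambda$, then $\sqrt n(\hat\theta_n-\theta)$ converges in law to the minimizer of
$$\tfrac12u^THu+W^Tu+\lambda G_\theta(u),\qquad W\sim N(0,J). \tag{2}$$
Here $H$ is the Hessian of the risk, $J$ is the covariance of the score, and $G_\theta$ is the directional derivative of the penalty. (We include the Taylor factor $\frac12$.) From (2) they derived a generalized irrepresentability (GI) condition, along with an exponential bound on the probability of a sign error. Weak convergence alone cannot give such a bound. The set on which a coefficient vanishes is not a continuity set of the limit, and a sign error is a rare event.

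Hejný, Wallin and Bogdan (2025) addressed the first difficulty by proving that the probabilities of sign patterns converge, without a rate. Lee, Sun and Taylor (2015) and Li et al. (2015) bound the error probability from above for smooth losses. Rates of normal approximation are available for the adaptive Lasso (Chatterjee and Lahiri, 2013). For unpenalized estimators with smooth losses, Shao and Zhang (2022) obtain absolute error $O(n^{-1/2})$ over convex sets. For unpenalized quantile regression with a fixed design, Portnoy (2012) approximates the density with relative error $O(n^{-1/2}\log^{3/2}n)$, within distance $O(\sqrt{\log n/n})$ of $\theta$.

Relative error $O(1/n)$ on a fixed neighborhood is the accuracy associated with saddlepoint methods (Daniels, 1954). For multivariate M-estimators, these were developed by Field (1982), Skovgaard (1990), and Almudevar, Field and Robinson (2000). That theory has no penalty, and it uses the derivative of the estimating equation, which for the hinge loss is zero wherever it exists. Spady (1991) and Ronchetti and Sabolová (2016) apply saddlepoint methods to unpenalized median and quantile regression. We know of no result of this accuracy for nonsmooth penalties or for the SVM.

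Our first main result (Theorem 4) gives the law of $\hat\theta_n$ with relative error $O(1/n)$ for convex losses and convex penalties, both possibly nonsmooth. It covers arbitrary Borel sets, including the lower-dimensional sets on which sparse estimators place their mass. It also shows how far into the tails (2) can be trusted (Corollary 5). Our second result (Theorem 6) evaluates sign recovery probabilities to the same accuracy and identifies their exponential rate. These conclusions need more than a limit theorem does: we assume exponential moments and a Cramér condition.

The proof combines several known ideas. Expressing the density of an estimator through an expected Jacobian and then tilting is the method of the saddlepoint papers above. Zhou (2014) and Tian Harris et al. (2016) changed variables to a penalized estimator together with its subgradient; we do this through the parametrization of Minty (1962). Our expansion over small subsets of observations extends the exact density of regression quantiles due to Koenker and Bassett (1978). Portnoy (2012) combined that density with a small random perturbation and the Cauchy–Binet formula.

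Section 2 develops the approximation. Section 3 treats model selection, Section 4 treats the two classifiers, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Saddlepoint approximation for penalized parametric M-estimators

Put $d=p+1$ and number coordinates from $0$ to $p$. The parameter $\lambda_n\ge0$ is deterministic, and from now on
$$\mu=\lambda_n/n,\qquad \lambda=\lambda_n/\sqrt n.$$
The functions $L(y,\cdot)$ and $T$ are finite and convex. We write $\psi(y,\cdot)$ for the right derivative of $L(y,\cdot)$, and $g(Z,t)=\psi(Y,\tilde X^Tt)\tilde X$ for the score.

We repeatedly use the following consequence of the almost everywhere differentiability of the convex conjugate (Rockafellar, 1970, Theorem 25.5).

**(F)** *If $F$ is proper and convex, then $F(t)-w^Tt$ has at most one minimizer for almost every $w$.*

Ties in (1) are broken at random: $\hat\theta_n$ maximizes $\xi^Tt$ over $\arg\min F_n$, where $\xi$ is an independent uniform direction. By (F), there is almost surely at most one such point. If there is none, $\hat\theta_n$ belongs to no set and test functions vanish at it. With the same convention, $t_w$ denotes the minimizer of $F_n(t)-w^Tt$. In the examples of Section 4, tie-breaking does not affect $\hat\beta_n$.

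For $z\in\mathbb R^d$, define
$$t(z)=\arg\min_t\{\tfrac12|t-z|^2+\mu T(b)\},\qquad v(z)=z-t(z).$$
Then $z\mapsto(t(z),v(z))$ is a bijection onto the pairs $(t,v)$ with $v\in\{0\}\times\mu\,\partial T(b)$. The map $t(\cdot)$ is the 1-Lipschitz gradient of a convex function. Its derivative $D=D(z)$ therefore exists almost everywhere and is symmetric, with eigenvalues $\rho_0,\dots,\rho_p\in[0,1]$. The intercept direction has eigenvalue $\rho_0=1$.

Working in an orthonormal eigenbasis of $D$, set
$$\rho_{\mathcal T}=\prod_{j\in\mathcal T}\rho_j\prod_{j\notin\mathcal T}(1-\rho_j),\qquad c_D(x_1,\dots,x_k)=\sum_{|\mathcal T|=k}\rho_{\mathcal T}\det\big([x_1\cdots x_k]_{\mathcal T}\big)^2,$$
where $\mathcal T\subset\{0,\dots,p\}$ selects rows. The weights $\rho_{\mathcal T}$ sum to one and $\rho_\emptyset=0$. Also, $0\le c_D\le\prod_j|x_j|^2$. If $B=\int xx^T\,dm$ for a complex measure $m$ with finite second moment, multilinearity and the Cauchy–Binet formula give
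$$\det(BD+I-D)=\sum_{\mathcal T}\rho_{\mathcal T}\det B_{\mathcal T\mathcal T}=\sum_{k=1}^d\frac1{k!}\int c_D\,dm^{\otimes k}. \tag{3}$$

The next identity separates the contributions of the loss and the penalty.

**Lemma 1.** *Suppose $L(y,\cdot)$ is twice continuously differentiable. Put $\Psi(z)=\sum_ig(Z_i,t(z))+nv(z)$ and $\psi_i'=\psi'(Y_i,\tilde X_i^Tt(z))$. For nonnegative Borel functions $\varphi$ and $h$,*
$$\int\varphi(t_w)h(w)\,dw=\int\varphi(t(z))\,h(\Psi(z))\sum_{k=1}^dn^{d-k}\sum_{i_1<\dots<i_k}c_{D(z)}(\tilde X_{i_1},\dots,\tilde X_{i_k})\,\psi'_{i_1}\cdots\psi'_{i_k}\,dz.$$

No $\psi'_i$ appears to a power higher than one. This is what allows us, after taking expectations, to pass to losses with kinks.

### 2.1 Loss functions

Fix a bounded open set $U\subset\mathbb R^d$ and a number $\bar s>0$. Let $\Gamma'$ be a smooth probability density supported in $[-1,1]$, with distribution function $\Gamma$. For $0<\delta\le1$, let
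$$L_\delta(y,m)=\int L(y,m-\delta u)\Gamma'(u)\,du,$$
and let $\psi_\delta$ be its derivative in $m$. Define a measure on pairs $(x,r)\in\mathbb R^d\times\mathbb R$ by
$$\int\varphi\,d\nu_{t,\delta}=\mathbb E\big[\psi_\delta'(Y,\tilde X^Tt)\,\varphi\big(\tilde X,\psi_\delta(Y,\tilde X^Tt)\big)\big].$$
This is the joint law of the predictor and the slope of the loss, weighted by curvature.

**Loss Assumptions (LA)**

- **L1.** For each $t\in U$, $L(Y,\cdot)$ is almost surely differentiable at $\tilde X^Tt$. The envelope $M=|\tilde X|\sup_{t\in U,|u|\le1}|\psi(Y,\tilde X^Tt+u)|$ satisfies $\mathbb Ee^{2\bar sM}<\infty$.

- **L2.** For each $t\in U$, $\nu_{t,\delta}$ converges weakly to a measure $\nu_t$ as $\delta\downarrow0$, and $\sup_{t,\delta}\int e^{2\bar s(1+|r|)|x|}\,d\nu_{t,\delta}<\infty$. The matrices $H(t)=\int xx^T\,d\nu_t$ are uniformly positive definite on $U$.

- **L3.** One of two cases applies.
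  - In the *continuous case*, set $\Omega=\mathbb R^d$, $\Lambda=\{0\}$ and $\kappa=0$.
  - In the *lattice case*, there is a constant $\kappa$ such that, for each $t\in U$, $\psi(Y,\tilde X^Tt)\in\kappa+\mathbb Z$ almost surely. Moreover, $\int\varphi\,d\nu_t=\int\!\int_0^1\varphi(x,r^\circ+\zeta)\,d\zeta\,d\nu_t^\circ(x,r^\circ)$ for a measure $\nu_t^\circ$ on $\mathbb R^d\times(\kappa+\mathbb Z)$. Set $\Omega=[-\pi,\pi]\times\mathbb R^p$ and $\Lambda=\mathbb Z$.

- **L4.** For every $\epsilon>0$,
$$\sup\{|\mathbb Ee^{\mathrm i\omega^Tg(Z,t)}|:\ t\in U,\ \omega\in\Omega,\ |\omega|\ge\epsilon\}<1.$$
There are also an integer $n_1\ge1$ and a set $\mathcal Z_0$ of positive probability such that $g$ is bounded on $\mathcal Z_0\times U$ and
$$\sup_{t\in U}\int_\Omega\big|\mathbb E[e^{\mathrm i\omega^Tg(Z,t)}\mathbf 1\{Z\in\mathcal Z_0\}]\big|^{n_1}d\omega<\infty.$$

The score may have atoms, as it does for the hinge loss. The lattice case is needed because the intercept coordinate of the hinge score is an integer.

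Below, $c$, $C$ and implied constants may depend on the loss, the law of $Z$ and the objects in LA. They never depend on $n$ or $\lambda_n$. Up to and including Theorem 4, they do not depend on $T$ either. We take $n$ sufficiently large.

For $t\in U$ and $|s|\le\bar s$, let
$$K(s,t)=\log\mathbb Ee^{s^Tg(Z,t)},\qquad \Sigma(s,t)=\nabla_s^2K(s,t).$$
Let $\mathbb P_s$ be the law with density $e^{s^Tg-K}$ relative to the law of $Z$.

**Lemma 2.** *Under LA, $cI\preceq\Sigma\preceq CI$. Let $Z_1,\dots,Z_N$ be independent with law $\mathbb P_s$, and let $2n_1\le j\le2n_1+d$. Restricted to the event that at least $j$ of them lie in $\mathcal Z_0$, the law of $\sum_i[g(Z_i,t)-\nabla_sK]$ has a density $f_N$ such that*
$$\big|f_N(x)-(2\pi N)^{-d/2}(\det\Sigma)^{-1/2}\big|\le CN^{-d/2-1}(1+|x|^2).$$
*In the lattice case, the density is relative to counting measure times Lebesgue measure, on the translate of $\mathbb Z\times\mathbb R^p$ that carries the sum.*

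### 2.2 Penalty functions

Beyond convexity, we only ask that saddlepoints exist.

**Penalty Assumption (PA).** For every $z$ with $t(z)\in U$, the equation
$$\nabla_sK(s,t(z))=-v(z)$$
has a solution $s=s(z)$ with $|s|\le\bar s$.

The solution is unique by Lemma 2. Corollary 5 shows that PA is automatic near $\theta$ when $\mu$ is below a fixed constant. With $t,v,s,D$ evaluated at $z$, define
$$\mathcal I(z)=-K(s,t)-s^Tv,\qquad H_l=e^{-K(s,t)}\int xx^Te^{r\,s^Tx+2\pi\mathrm il(r-\kappa)}\,d\nu_t(x,r),$$
$$A_n(z)=\lim_{N\to\infty}\sum_{l\in\Lambda,\ |l|\le N}e^{2\pi\mathrm iln\kappa}\det(H_lD+I-D). \tag{4}$$
In the continuous case, $A_n$ is a single determinant. In the lattice case, its terms correspond to the complex saddlepoints $s+(2\pi\mathrm il,0,\dots,0)$.

The next lemma represents $A_n$ as a limit of positive quantities. Let $h$ be a smooth radial probability density supported in the unit ball, and let $h_\epsilon(w)=\epsilon^{-d}h(w/\epsilon)$ for $0<\epsilon\le1$. In the continuous case, put $\bar h_\epsilon\equiv1$. In the lattice case, put $\bar h_\epsilon(y)=\sum_{j\in\mathbb Z}\int_{\mathbb R^p}h_\epsilon(y+j,w')\,dw'$. For $1\le k\le d$, define
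$$dm_{k,\epsilon}=\frac{c_D(x_1,\dots,x_k)}{k!}\ \bar h_\epsilon\Big(\sum_{i\le k}r_i+(n-k)\kappa\Big)\prod_{i\le k}e^{r_is^Tx_i-K}\,d\nu_t(x_i,r_i).$$

**Lemma 3.** *Under LA and PA, uniformly in $z$, $n$ and $\epsilon$,*
$$\sum_k\int dm_{k,\epsilon}\ge c,\qquad\sum_k\int\Big(1+\sum_{i\le k}|r_ix_i|^2\Big)dm_{k,\epsilon}\le C.$$
*The limit (4) exists and equals $\lim_{\epsilon\downarrow0}\sum_k\int dm_{k,\epsilon}$. In particular, $c\le A_n(z)\le C$. Furthermore,*
$$A_n(z)=\det(H(t)D+I-D)+O(|s|).$$

### 2.3 The law of penalized empirical risk minimizers

The saddlepoint law is the measure on $U$ given by
$$Q_n(B)=\int_{\{z:\,t(z)\in B\}}q_n(z)\,dz,\qquad q_n(z)=\Big(\frac n{2\pi}\Big)^{d/2}\frac{A_n(z)\,e^{-n\mathcal I(z)}}{\sqrt{\det\Sigma(s(z),t(z))}}. \tag{5}$$
Let $\mathcal G_n$ be the event that at least $2n_1+d$ observations lie in $\mathcal Z_0$. It does not involve the penalty, and $\mathbb P(\mathcal G_n^c)\le Ce^{-cn}$.

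**Theorem 4.** *Assume LA. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all convex penalties $\lambda_nT$ satisfying PA, and all Borel sets $B\subset U$,*
$$\Big|\mathbb P\big(\{\hat\theta_n\in B\}\cap\mathcal G_n\big)-Q_n(B)\Big|\le\frac Cn\,Q_n(B).$$

*Proof.* It suffices to compare the two measures on nonnegative continuous functions $\varphi$ with compact support in $U$. Put
$$E_\epsilon=\mathbb E\Big[\mathbf 1_{\mathcal G_n}\int\varphi(t_w)h_\epsilon(w)\,dw\Big].$$
By Lemma 9 in the appendix and dominated convergence, $E_\epsilon\to\mathbb E[\mathbf 1_{\mathcal G_n}\varphi(\hat\theta_n)]$ as $\epsilon\downarrow0$. By the same lemma, for fixed $\epsilon$, $E_\epsilon$ is the limit as $\delta\downarrow0$ of its analogue for the loss $L_\delta$.

*Step 1: removing the smoothing.* Apply Lemma 1 to $L_\delta$ and take expectations. By exchangeability, the $\binom nk$ subsets of size $k$ contribute equally. Let $N_k$ count the indices $i>k$ with $Z_i\in\mathcal Z_0$, so that
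$$\{N_k\ge2n_1+d\}\subset\mathcal G_n\subset\{N_k\ge2n_1\}.$$
All terms are nonnegative, so replacing $\mathcal G_n$ by these two events gives a lower and an upper bound. The first $k$ observations are then independent of the rest, and they integrate against $\nu_{t,\delta}^{\otimes k}$.

Now let $\delta\downarrow0$. The other scores converge almost surely by L1, and $h_\epsilon$ is bounded and uniformly continuous. Assumption L2 gives weak convergence and uniform integrability of $c_D$. The $z$-integrand is bounded and has bounded support. Hence $E_\epsilon$ lies between the values of $\int\varphi(t(z))B_j(z)\,dz$ for $j=2n_1+d$ and $j=2n_1$, where
$$B_j(z)=\sum_{k=1}^dn^{d-k}\binom nk\int c_D\ \mathbb E\Big[\mathbf 1\{N_k\ge j\}\,h_\epsilon\Big(\Delta+\sum_{i>k}\big(g(Z_i,t)+v\big)\Big)\Big]d\nu_t^{\otimes k} \tag{6}$$
and $\Delta=\sum_{i\le k}(r_ix_i+v)$.

*Step 2: tilting.* Under $\mathbb P_{s(z)}$, the vector $g+v$ is centered, and $d\mathbb P/d\mathbb P_s=e^{-\mathcal I-s^T(g+v)}$. The expectation in (6) therefore equals
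$$e^{-n\mathcal I}\prod_{i\le k}e^{r_is^Tx_i-K}\int h_\epsilon(w)\,e^{-s^Tw}f_{n-k}(w-\Delta)\,dw. \tag{7}$$
In the lattice case, since $v_0=0$, this integral is over $\big(\sum_{i\le k}r_i+(n-k)\kappa+\mathbb Z\big)\times\mathbb R^p$. In both cases, Lemma 2 shows that the integral in (7) is
$$\frac{\bar h_\epsilon\big(\sum_{i\le k}r_i+(n-k)\kappa\big)}{(2\pi n)^{d/2}\sqrt{\det\Sigma}}\Big[1+O(\epsilon)+O\Big(\frac{1+|\Delta|^2}n\Big)\Big].$$

*Step 3: summing.* We have $n^{d-k}\binom nk=n^d(1+O(1/n))/k!$ and $|v|=|\nabla_sK|\le C$. By the upper bound in Lemma 3,
$$B_j(z)=\Big(\frac n{2\pi}\Big)^{d/2}\frac{e^{-n\mathcal I}}{\sqrt{\det\Sigma}}\Big[\sum_k\int dm_{k,\epsilon}+O(\epsilon+1/n)\Big].$$
Let $\epsilon\downarrow0$, using bounded convergence in $z$. The sum tends to $A_n(z)\ge c$, so the remaining $O(1/n)$ is a relative error. ∎

To compare (5) with the Gaussian limit, write $H=H(\theta)$, $J=\Sigma(0,\theta)$ and $\hat u_n=\sqrt n(\hat\theta_n-\theta)$. Let $u_n^*$ minimize
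$$\tfrac12u^THu+W^Tu+\lambda_nT(\beta+u_{1:p}/\sqrt n),\qquad W\sim N(0,J).$$

**Corollary 5.** *Suppose LA holds on a ball around $\theta$ and $H(t)=H+O(|t-\theta|)$. Fix a finite convex $T$. For every sufficiently small $\epsilon_0>0$ there is $\mu_0>0$ such that, with $U=\{|t-\theta|<\epsilon_0\}$ and uniformly in $0\le\lambda_n\le\mu_0n$, the following hold.*

*a) PA is satisfied, and for every Borel set $B\subset\mathbb R^d$,*
$$\mathbb P(\hat\theta_n\in B)=Q_n(B\cap U)\,(1+O(1/n))+O(e^{-cn}).$$
*In particular, the error in total variation is $O(1/n)$.*

*b) For $\bar u<\epsilon_0\sqrt n$ and every Borel set $B\subset\{|u|\le\bar u\}$,*
$$\mathbb P(\hat u_n\in B)=\mathbb P(u_n^*\in B)\exp\Big\{O\Big(\frac{(1+\bar u+\lambda)^3}{\sqrt n}\Big)\Big\}+O(e^{-cn}).$$
*If $T$ is polyhedral, $u_n^*$ may be replaced by the minimizer of (2).*

## 3 Model selection probabilities for $\ell_1$-penalized M-estimators

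Let $T(b)=\|b\|_1$, $\mathcal A=\{j:\beta_j\ne0\}$ and $\mathcal A^c=\{1,\dots,p\}\setminus\mathcal A$. Assume $\mathcal A^c$ is nonempty. Take $U$ so small that the coefficients in $\mathcal A$ keep their signs on it.

For $\sigma\in\{-1,0,1\}^p$, let $U_\sigma=\{t\in U:\operatorname{sign}b=\sigma\}$ and $\mathcal T=\{0\}\cup\{j:\sigma_j\neq0\}$. Here $t(z)$ is soft thresholding. Thus $Q_n(U_\sigma)$ is the integral of $q_n$ over the free coefficients $t_{\mathcal T}$ and the remaining subgradients $v_j\in[-\mu,\mu]$. The determinants in (4) become $\det(H_l)_{\mathcal T\mathcal T}$.

With $\mathcal S=\{0\}\cup\mathcal A$, define
$$\gamma=H_{\mathcal A^c\mathcal S}H_{\mathcal S\mathcal S}^{-1}\begin{pmatrix}0\\\operatorname{sign}\beta_{\mathcal A}\end{pmatrix},\qquad\tilde W=W_{\mathcal A^c}-H_{\mathcal A^c\mathcal S}H_{\mathcal S\mathcal S}^{-1}W_{\mathcal S},\qquad\varsigma_j^2=\operatorname{var}\tilde W_j.$$
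The GI index is $\eta=1-\|\gamma\|_\infty$. It agrees with the index displayed by Rocha, Wang and Yu when $H_{\mathcal A^c0}H_{0\mathcal A}=0$. In general, the intercept must also be projected out of the block $H_{\mathcal A^c\mathcal A}$, as it is here.

By the optimality conditions for (2), its minimizer has a nonzero coordinate in $\mathcal A^c$ with probability
$$P_G(\lambda)=\mathbb P(\|\tilde W-\lambda\gamma\|_\infty>\lambda).$$
Let $P_n=1-\mathbb P(\operatorname{sign}\hat\beta_n=\operatorname{sign}\beta)$ be the actual error probability.

**Theorem 6.** *Under the conditions of Corollary 5, the following hold for sufficiently small $\mu_0$.*

*a) Uniformly in $1\le\lambda_n\le\mu_0n$ and in $\sigma$ with $\sigma_{\mathcal A}=\operatorname{sign}\beta_{\mathcal A}$,*
$$\mathbb P(\operatorname{sign}\hat\beta_n=\sigma)=Q_n(U_\sigma)(1+O(1/n)),\qquad P_n=Q_n(U\setminus U_{\operatorname{sign}\beta})(1+O(1/n)).$$

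*b) If $\lambda_n=o(n)$, then*
$$\log\frac{P_n}{P_G(\lambda)}=O(\lambda_n^3/n^2)+o(1).$$
*Hence $P_n\sim P_G(\lambda)$ when $\lambda_n=o(n^{2/3})$. If $\eta>0$ and $\sqrt n\ll\lambda_n\ll n$, then*
$$\log P_n\sim-\frac{\lambda_n^2}{2n}\,\chi,\qquad\chi=\min_{j\in\mathcal A^c}\frac{(1-|\gamma_j|)^2}{\varsigma_j^2}.$$

*c) If $\lambda_n=\mu n$ for a fixed $\mu\in(0,\mu_0]$, then*
$$\frac1n\log P_n\to-\inf\Big\{\mathcal I(z):\ t(z)\in U,\ \max_{j\in\mathcal A^c}|z_j|>\mu\Big\}.$$

Part (a) makes no assumption on $\eta$. It evaluates the chance of failure when the GI condition holds and the chance of success when it does not.

For $\lambda_n\sim\lambda_0n^{(1+c)/2}$ with $0<c<\frac12$, Theorem 5(a) of Rocha, Wang and Yu asserts that $P_n\le e^{-n^c}$. By part (b), when $\eta>0$ this is eventually true if $\lambda_0^2\chi>2$ and eventually false if $\lambda_0^2\chi<2$. So the covariance of the score, which plays no role in the GI condition, enters the exponent.

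## 4 Application to SVM and logistic regression classifiers

Let $Y\in\{-1,1\}$, and write $\mathbb P(Y=y,X\in dx)=f_y(x)\,dx$.

**Classification Assumptions (CA)**

- **C1.** Both $f_y$ are positive and continuously differentiable, with $f_y(x)+|\nabla f_y(x)|\le Ce^{-c|x|}$.
- **C2.** The risk has a minimizer $\theta$ with $\beta\ne0$.

For example, C1 holds for nondegenerate Gaussian predictors, or finite mixtures of them, with logistic class probabilities. The fitted model need not be correctly specified.

### 4.1 Logistic regression

Here $L(y,m)=\log(1+e^{-ym})$.

**Lemma 7.** *Under CA, the logistic loss satisfies the conditions of Corollary 5 in the continuous case, with*
$$H_0=\mathbb E_s\big[\psi'(Y,\tilde X^Tt)\tilde X\tilde X^T\big].$$
*For $n\ge d$, (1) almost surely has at most one minimizer.*

### 4.2 The linear SVM

Here $L(y,m)=(1-ym)_+$. Thus $\psi(y,m)=r_y^\circ+\mathbf 1\{m\ge y\}$, with $r_1^\circ=-1$ and $r_{-1}^\circ=0$.

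**Lemma 8.** *Under CA, the hinge loss satisfies the conditions of Corollary 5 in the lattice case, with $\kappa=0$ and*
$$H_l=\frac{e^{-K(s,t)}}{|b|}\sum_{y=\pm1}\int_{\tilde x^Tt=y}\tilde x\tilde x^T\,\frac{e^{r_y^\circ s^T\tilde x}\,(e^{s^T\tilde x}-1)}{s^T\tilde x+2\pi\mathrm il}\,f_y(x)\,dS(x).$$
*Here $dS$ is surface measure, and $0/0$ is read as $1$. Almost surely on $\mathcal G_n\cap\{\hat\theta_n\in U\}$, all minimizers of (1) have the same $b$.*

*The conditions also hold, with $\kappa=-\tau$, for quantile regression at level $\tau\in(0,1)$. For this it suffices that $\theta$ exists, that $X$ has a bounded density and an exponential moment, and that the conditional density $f(y\mid x)$ is positive, bounded and uniformly Lipschitz in $y$.*

The sample median shows that neither the order $1/n$ nor the series in (4) is an artifact of the proof. Take $p=0$, $\tau=\frac12$ and $n$ odd, and let $Y$ have distribution function $F$ and density $f$. At the saddlepoint, $e^K=2\sqrt{F(1-F)}$ and $\Sigma=\frac14$. The series (4) is the Fourier series of $r\mapsto e^{rs-K}f$ on $(-\frac12,\frac12)$, evaluated at $r=0$. Hence
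$$q_n=\sqrt{2n/\pi}\;2^{n-1}[F(1-F)]^{(n-1)/2}f.$$
The exact density is $n\binom{n-1}{(n-1)/2}[F(1-F)]^{(n-1)/2}f$. By Stirling's formula, it equals $q_n\,(1+\frac1{4n}+O(n^{-2}))$. Keeping only the term $l=0$ would multiply $q_n$ by $\sinh(s/2)/(s/2)$. At a fixed $t\neq\theta$, that error does not vanish as $n$ grows.

## 5 Discussion and concluding remarks

We have shown that kinks in the loss or the penalty do not reduce the accuracy of the saddlepoint approximation. The penalty enters through its proximal map, and the loss through the law of the score and the measure $\nu_t$. The Gaussian description (2) results from expanding $\mathcal I$ to second order. We have shown that it gives the sign error probability with vanishing relative error when $\lambda_n=o(n^{2/3})$, while (5) does so up to $\lambda_n=\mu_0n$.

Our results concern linear models with fixed $p$, convex penalties and deterministic $\lambda_n$. Rocha, Wang and Yu also allow more general losses, some nonconvex penalties and random tuning parameters. Nonconvex penalties would require a different argument, since the Jacobian in Lemma 1 could change sign.

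## A Proofs of theoretical results

### A.1 Proof of results in Section 2

**Lemma 9.** *Fix the data, a continuous function $\varphi$ with compact support, and sequences $\delta\downarrow0$ and $\epsilon\downarrow0$. Let $t_w^\delta$ be the analogue of $t_w$ for $L_\delta$. Then $\varphi(t_w^\delta)\to\varphi(t_w)$ for almost every $w$, and $\varphi(t_{\epsilon\xi})\to\varphi(\hat\theta_n)$ for almost every $\xi\in\mathbb R^d$.*

*Proof.* By (F), we may assume that every problem involved has at most one solution.

The smoothed objectives are convex and converge locally uniformly. If $t_w$ exists, it follows that $t_w^\delta$ eventually exists and converges to it. If it does not, then $t_w^\delta$ has no accumulation point. This proves the first claim.

Suppose $\hat\theta_n$ exists, and consider a sphere around it. On the compact part where $\xi^T(t-\hat\theta_n)\ge0$, the difference $F_n(t)-F_n(\hat\theta_n)$ has a positive minimum. On the rest, it is nonnegative and $-\epsilon\xi^T(t-\hat\theta_n)>0$. So for small $\epsilon$, the function $F_n(t)-\epsilon\xi^Tt$ is larger on the whole sphere than at its center. By convexity, $t_{\epsilon\xi}$ lies inside, and hence $t_{\epsilon\xi}\to\hat\theta_n$.

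Conversely, $\xi^Tt_{\epsilon\xi}\ge\xi^Tt$ for every minimizer $t$ of $F_n$. Any accumulation point of $t_{\epsilon\xi}$ therefore minimizes $F_n$ and maximizes $\xi^Tt$ among the minimizers. If $\hat\theta_n$ does not exist, there is no accumulation point. ∎

*Proof of Lemma 1.* The equation $\Psi(z)=w$ holds exactly when $t=t(z)$ minimizes $F_n(t)-w^Tt$ and
$$z=t+n^{-1}\Big(w-\sum_ig(Z_i,t)\Big).$$
Thus, for almost every $w$, it has one solution if $t_w$ exists and none otherwise. The map $\Psi$ is locally Lipschitz, with derivative
$$\Big(\sum_i\psi_i'\tilde X_i\tilde X_i^T\Big)D+n(I-D)$$
almost everywhere. Apply (3) with the measure placing mass $\psi_i'/n$ at $\tilde X_i$. Since $c_D$ vanishes when two arguments coincide, the Jacobian is the nonnegative double sum in the statement. The area formula for Lipschitz maps gives the result. ∎

*Proof of Lemma 2.* By L1, $K$ and the fourth moments of $g$ under $\mathbb P_s$ are bounded. Let $\phi$ be the characteristic function of $g-\nabla_sK$ under $\mathbb P_s$. Write $\phi=\phi_0+\phi_1$ according to whether $Z\in\mathcal Z_0$ or not. Then $\phi_0(0)\ge c$.

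We first transfer L4 to the tilted law. Let $g'$ be an independent copy of $g$, and put $V=1-\cos\omega^T(g-g')$. By Cauchy–Schwarz,
$$(\mathbb EV)^2\le\mathbb E\big[Ve^{s^T(g+g')}\big]\cdot2\,\mathbb Ee^{-s^T(g+g')}\le C(1-|\phi(\omega)|^2).$$
Since $\mathbb EV=1-|\mathbb Ee^{\mathrm i\omega^Tg}|^2$, the function $|\phi|$ is uniformly below one on $\Omega$ away from the origin. The inequality $1-|\phi(\omega)|^2\le\omega^T\Sigma\omega$ at $|\omega|=1$ then gives $\Sigma\succeq cI$.

By L4 and Fourier inversion, the $n_1$-fold convolution of the law of $g$ restricted to $\mathcal Z_0$ has a bounded density. Tilting multiplies this density by a bounded factor. By Plancherel's theorem, $\int_\Omega|\phi_0|^{2n_1}\le C$.

The measure in the lemma has transform $\Phi=\sum_{i\ge j}\binom Ni\phi_0^i\phi_1^{N-i}$. Since $|\phi_1|\le1-\phi_0(0)$ and $\binom Ni\le N^j\binom{N-j}{i-j}$,
$$|\Phi-\phi^N|\le Ce^{-cN},\qquad|\Phi|\le N^j|\phi_0|^{2n_1}(|\phi_0|+|\phi_1|)^{N-j}.$$
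On $\{|\phi_0|\le\phi_0(0)/2\}$, the second bound has an exponentially small integral. The rest of $\Omega$ has bounded measure by Markov's inequality, and there we use the first bound. Thus $\Phi$ is integrable. For a small fixed $\epsilon_1$, inversion gives
$$f_N(x)=(2\pi)^{-d}\int_{|\omega|\le\epsilon_1}\operatorname{Re}\big[e^{-\mathrm i\omega^Tx}\phi(\omega)^N\big]d\omega+O(e^{-cN}).$$

On this ball, $\operatorname{Re}\log\phi=-\frac12\omega^T\Sigma\omega+O(|\omega|^4)$ and $\operatorname{Im}\log\phi=O(|\omega|^3)$. Because $1-\cos y\le y^2/2$, the integrand differs from $e^{-N\omega^T\Sigma\omega/2}$ by at most
$$Ce^{-cN|\omega|^2}\big(N|\omega|^4+N^2|\omega|^6+|\omega|^2|x|^2\big).$$
Integrating proves the lemma. ∎

*Proof of Lemma 3.* Put $\varpi=(1+|r|)|x|$ in the continuous case, and $\varpi=\max(1,|r^\circ|,|r^\circ+1|)\,|x|$ in the lattice case. In both cases,
$$\max(1,|r|)|x|\le\varpi\le(1+|r|)|x|,\qquad\int e^{2\bar s\varpi}d\nu_t\le C.$$
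Bound each $e^{r_is^Tx_i}$ between $e^{-\bar s\varpi_i}$ and $e^{\bar s\varpi_i}$, and each $|r_ix_i|$ by $\varpi_i$. In the lattice case, these bounds do not involve the uniform variables $\zeta_i$. Integrating $\bar h_\epsilon$ over $\zeta_1$ then gives exactly one.

The upper bound now follows from $c_D\le\prod_i\varpi_i^2$. By (3), the total mass is at least $\det(H_-D+I-D)$, where $H_-=e^{-K}\int xx^Te^{-\bar s\varpi}d\nu_t$. Cauchy–Schwarz and $H(t)\succeq cI$ give $H_-\succeq cI$. The middle expression in (3) then gives the lower bound.

We have $H_0=H(t)+O(|s|)$ by L1 and L2. Together with (3), this finishes the continuous case.

In the lattice case, integration over $\zeta$ gives, for $l\ne0$,
$$H_l=e^{-K}\int xx^T\,\frac{e^{r^\circ s^Tx}(e^{s^Tx}-1)}{s^Tx+2\pi\mathrm il}\,d\nu_t^\circ=\frac{H'}{\mathrm il}+O\Big(\frac{|s|}{l^2}\Big),$$
where $H'=O(|s|)$ does not depend on $l$. Since $\rho_\emptyset=0$, identity (3) yields
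$$\det(H_lD+I-D)=\frac{a'}{\mathrm il}+O\Big(\frac{|s|}{l^2}\Big),\qquad a'=O(|s|).$$
The series $\sum_{l\ge1}\sin(ly)/l$ converges and has uniformly bounded partial sums. So the limit (4) exists, and the terms with $l\ne0$ total $O(|s|)$.

Finally, $\bar h_\epsilon(y)=\sum_l\hat h(\epsilon l)e^{2\pi\mathrm ily}$, where $\hat h$ is an even Schwartz function with $\hat h(0)=1$. Termwise integration and (3) give
$$\sum_k\int dm_{k,\epsilon}=\sum_{l\in\mathbb Z}\hat h(\epsilon l)\,e^{2\pi\mathrm iln\kappa}\det(H_lD+I-D).$$
Pair $l$ with $-l$ and sum by parts. As $\hat h$ has bounded variation, the right side tends to (4) when $\epsilon\downarrow0$. ∎

*Proof of Corollary 5.* Apply the fundamental theorem of calculus to $\psi_\delta\tilde X$ and to $\psi_\delta^2\tilde X\tilde X^T$ along the segment from $\theta$ to $t$. Take expectations and let $\delta\downarrow0$, using L1 and L2. This gives
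$$\nabla R(t)=\int_0^1H(\theta+u(t-\theta))(t-\theta)\,du,\qquad\Sigma(0,t)=J+O(|t-\theta|). \tag{8}$$
In particular, $H$ is the Hessian of the risk at $\theta$.

a) On $U$ we have $|v|\le C\mu$. Put $\delta_z=|t(z)-\theta|+|v(z)|$. The function $s\mapsto K(s,t)+s^Tv$ is uniformly strongly convex on $|s|\le\bar s$, and its gradient at zero is $\nabla R(t)+v=O(\delta_z)$. Thus PA holds for small $\epsilon_0$ and $\mu_0$, with $|s(z)|\le C\delta_z$.

By (8), $R(t)-R(\theta)\ge c\epsilon_0^2$ on the sphere $|t-\theta|=\epsilon_0/2$. The empirical risk has Lipschitz constant $n^{-1}\sum_iM_i$ on $U$. Apply Chernoff's bound to this constant and at the points of a finite net of the sphere. Except with probability $Ce^{-cn}$, the empirical excess risk is then at least $c\epsilon_0^2/2$ on the whole sphere. The penalty changes it by at most $C\mu_0\epsilon_0$. For small $\mu_0$, convexity shows that minimizers exist and all lie inside the sphere. Theorem 4 now gives (a).

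b) Put $y=H(t-\theta)+v$. By (8) and Taylor expansion in $s$, we have $s=-J^{-1}y+O(\delta_z^2)$. Together with Lemma 3, this gives
$$\mathcal I=\tfrac12y^TJ^{-1}y+O(\delta_z^3),\qquad\Sigma=J+O(\delta_z),\qquad A_n=\det(HD+I-D)+O(\delta_z). \tag{9}$$

The map $z\mapsto y$ is a Lipschitz bijection with Jacobian $\det(HD+I-D)$. Moreover, $\theta+u_n^*/\sqrt n=t(z^*)$, where $z^*$ solves $y=-W/\sqrt n$. Hence $z^*$ has density
$$q_n^*(z)=\Big(\frac n{2\pi}\Big)^{d/2}\frac{\det(HD+I-D)}{\sqrt{\det J}}\,e^{-ny^TJ^{-1}y/2}.$$
By (9), $\log(q_n/q_n^*)=O(\delta_z+n\delta_z^3)$. On the relevant set, $\delta_z\le C(\bar u+\lambda)/\sqrt n$, so (b) follows from (a).

If $T$ is polyhedral and $\epsilon_0$ is small, the objective defining $u_n^*$ differs from (2) by a constant on $|u|<\epsilon_0\sqrt n$. Both are convex, so they have the same minimizers in this ball. ∎

### A.2 Proof of results in Section 3

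*Proof of Theorem 6.* a) Consider the $z$ satisfying:

- $|z_j-\theta_j|\le n^{-1/2}$ for $j\in\mathcal S$;
- $\mu<\sigma_jz_j<\mu+n^{-1/2}$ for $j\in\mathcal A^c$ with $\sigma_j\ne0$;
- $|z_j|<\mu$ for $j\in\mathcal A^c$ with $\sigma_j=0$.

This set maps into $U_\sigma$, and it has volume at least $n^{-d}$ because $\mu\ge1/n$. On it, $n\mathcal I\le C(1+n\mu^2)$ by (9). Therefore
$$Q_n(U_\sigma)\ge cn^{-d}e^{-Cn\mu_0^2}.$$
Reducing $\mu_0$ does not worsen the constants in Corollary 5(a). For small $\mu_0$, its additive error is thus $O(Q_n(U_\sigma)/n)$. This proves the first formula. The second follows in the same way, since $U\setminus U_{\operatorname{sign}\beta}$ contains some such $U_\sigma$.

b) For small $\epsilon_0$ and a large constant $C_1$, (9) shows that $|t-\theta|\ge C_1\mu$ implies $\mathcal I\ge c|t-\theta|^2$ and $|z-\theta|\le2|t-\theta|$. Integrating (5) gives
$$1-\mathbb P(|\hat u_n|\le\bar u)\le Ce^{-c\bar u^2}+Ce^{-cn}\qquad(\bar u\ge C_1\lambda).$$
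The same bound holds for the minimizer of (2), whose norm is at most $C(|W|+\lambda)$.

Take $\bar u=C_2(\lambda+\sqrt{\log n})$, which is $o(\sqrt n)$. Corollary 5(b), applied to $\{|u|\le\bar u,\ u_{\mathcal A^c}\ne0\}$, gives
$$P_n=\big[P_G(\lambda)+O(e^{-c\bar u^2})\big]e^{O(\bar u^3/\sqrt n)}+O(e^{-c\bar u^2}).$$
We have $P_G(\lambda)\ge ce^{-C\lambda^2}$ and $\bar u^3/\sqrt n=o(\bar u^2)$. For large $C_2$, both additive errors are therefore relatively negligible. Since $\bar u^3/\sqrt n=O(\lambda_n^3/n^2)+o(1)$, the first claim follows.

If $\eta>0$, then $P_G(\lambda)$ lies between $\max_j\mathbb P\big(\tilde W_j>\lambda(1-|\gamma_j|)\big)$ and $2p$ times this maximum. Hence $\log P_G(\lambda)\sim-\lambda^2\chi/2$ as $\lambda\to\infty$. Finally, $\lambda_n^3/n^2=o(\lambda^2)$.

c) The function $\mathcal I(z)=\max_{|s|\le\bar s}\{-K(s,t(z))-s^Tv(z)\}$ is continuous by L1. The set in the statement is bounded, open and nonempty, and it is the preimage of $U\setminus U_{\operatorname{sign}\beta}$. On it, $q_n$ lies between constant multiples of $n^{d/2}e^{-n\mathcal I}$. Bound the integral from above using the infimum of $\mathcal I$, and from below using a small ball where $\mathcal I$ is close to its infimum. Then apply (a). ∎

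### A.3 Proof of results in Section 4

In both proofs, $U$ is a small ball around $\theta$ and $\bar s$ is small. For the classifiers, $|b|$ is bounded away from zero on $U$. Since $|\psi|\le1$, L1 is immediate. The characteristic function of $g(Z,t)$ is jointly continuous in $(t,\omega)$ on $\bar U\times\Omega$. For the first part of L4, it therefore suffices to bound its modulus away from one for large $\omega$, and to show that the modulus is less than one at each $\omega\ne0$.

*Proof of Lemma 7.* The derivatives $\psi'$ and $\psi''$ are bounded, and $\psi'>0$. This gives L2 with $\int\varphi\,d\nu_t=\mathbb E[\psi'\varphi(\tilde X,\psi)]$, and it gives the Lipschitz property of $H(t)$. It also makes (1) strictly convex whenever the $\tilde X_i$ span $\mathbb R^d$.

For L4, rotate the predictors so that $b$ points along the first axis, and write $x=(x_1,x_\perp)$. On $\{Y=-1\}$, use the coordinates $r=(1+e^{-a-|b|x_1})^{-1}$ and $x'=rx_\perp$. Then $g=(r,k(r),x')$, where
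$$k(r)=\frac r{|b|}\Big(\log\frac r{1-r}-a\Big),\qquad k''(r)=\frac1{|b|\,r(1-r)^2}.$$
Let $\varphi_0\ge0$ be smooth, radial and compactly supported, and equal to one on the unit ball. We claim that, uniformly in $t$,
$$\Big|\int e^{\mathrm i\omega^Tg}\varphi_0(x)\,dx\Big|\le C|\omega|^{-1/2}. \tag{10}$$
There are three cases, for a small constant $c$.

- If $|\omega_\perp|\ge c|\omega|$, integrate by parts in $x'$.
- If $|\omega_1|\ge c|\omega|$, the second derivative of the phase in $r$ is bounded below in modulus by a multiple of $|\omega|$. Van der Corput's lemma (Stein, 1993, Chapter VIII, §1) gives (10).
- Otherwise, the first derivative in $r$ has modulus at least $|\omega|/2$, and we integrate by parts in $r$.

A small multiple of $\varphi_0$ lies below $f_{-1}$, so (10) gives the required bound for large $\omega$. Modulus one at some $\omega\ne0$ would imply modulus one at all its integer multiples, which is impossible.

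Take $\mathcal Z_0=\{Y=-1,|X|\le1\}$. By (10), the $(2d+1)$-fold convolution of the image of $\varphi_0\,dx$ under $g$ has a bounded density. By domination, the same holds for the law of $g$ restricted to $\mathcal Z_0$. Plancherel's theorem completes L4 with $n_1=4d+2$. ∎

*Proof of Lemma 8.* For the hinge loss, $\psi_\delta(y,m)=r_y^\circ+\Gamma((m-y)/\delta)$. Hence
$$\int\varphi\,d\nu_{t,\delta}=\frac1{|b|}\sum_y\int\Gamma'(u)\int_{\tilde x^Tt=y+\delta u}\varphi\big(\tilde x,r_y^\circ+\Gamma(u)\big)f_y(x)\,dS(x)\,du.$$
Condition C1 gives the exponential moment bound and justifies letting $\delta\downarrow0$. The substitution $\zeta=\Gamma(u)$ then gives L3 and the formula for $H_l$.

If $w^TH(t)w=0$, the affine function $w^T\tilde x$ vanishes on two distinct parallel hyperplanes, so $w=0$. To see that $H(t)$ is Lipschitz, solve each hyperplane equation for a coordinate with $\beta_j\ne0$ and differentiate under the integral, using C1. This completes L2.

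Choose a ball $B_0$ on which $\tilde x^Tt>-1$ for all $t\in\bar U$, and let $\mathcal Z_0=\{Y=-1,X\in B_0\}$. On this set, $g=\tilde X$. The restricted transform is $e^{\mathrm i\omega_0}$ times the transform of $f_{-1}\mathbf 1_{B_0}$. It does not depend on $t$, is square integrable on $\Omega$, and vanishes at infinity. The full law of $g$ has an atom at zero, so modulus one would force $\omega^Tg\in2\pi\mathbb Z$ almost surely. Looking at $\mathcal Z_0$, this forces $\omega=0$ within $\Omega$. Thus L4 holds.

For uniqueness, suppose that on $\mathcal G_n\cap\{\hat\theta_n\in U\}$ another minimizer has a different $b$. Consider a short open piece of the segment leaving $\hat\theta_n$ toward it. On this piece, each observation stays at its kink or strictly on one side, and the observations in $\mathcal Z_0$ have $\psi=1$.

Fix one of the finitely many such configurations, and let $\psi_i$ be the slopes of the observations away from their kinks. Points of the piece minimize
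$$\lambda_nT(b)+\sum_i\psi_i\tilde X_i^Tt$$
over the affine space that keeps the other observations at their kinks. Choose $i$ with $\psi_i\ne0$ and condition on all other observations. The coefficient vector of $b$ then has a density. Minimizing over $a$ and applying (F) shows that two distinct minimizing values of $b$ occur with probability zero.

For quantile regression, $\psi(y,m)=-\tau+\mathbf 1\{m\ge y\}$. The same substitution gives
$$\int\varphi\,d\nu_t=\mathbb E\Big[f(\tilde X^Tt\mid X)\int_0^1\varphi(\tilde X,\zeta-\tau)\,d\zeta\Big],$$
and L2, L3 and the Lipschitz property of $H(t)$ follow. Take $\mathcal Z_0=\{X\in B_0,Y<-C\}$, with $B_0$ a ball of positive probability and $C$ large. There $g=(1-\tau)\tilde X$, so the restricted transform behaves as before. Modulus one forces $\omega_{1:p}=0$. It then forces $\omega_0=0$, because $\psi$ takes both of its values with positive probability. ∎
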